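\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\md}{\operatorname{md}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}

\title{Exact penalization of composite rank constraint systems without calmness}
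\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exactness of the DC penalty for a rank constraint is usually derived from the calmness of the constraint system. We show that for smooth objectives, and more generally for smooth minus convex ones, the necessary and sufficient condition is a strictly weaker property, which we call calmness in mean. It requires that each point can be rounded to a random feasible point whose bias and mean squared error are both linear in the rank residual. We prove it for two classes of systems that need not be calm. The first has a rank bound $r$ and at most $r$ arbitrary linear constraints besides the trace. Here no constraint qualification is needed, and the number $r$ is sharp. The second consists of the spectrahedra attached to self-adjoint algebraic groups. For these, under Slater's condition, calmness at a single point of rank $r$ implies exactness. We also prove that, beyond a finite threshold, every local minimizer of the penalized problem is feasible for the first class and for the nondegenerate members of the second, which include the correlation matrices.
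\end{abstract}

\noindent{\bf AMS:} 90C26; 90C31; 90C22; 14L24

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ be either the space $\R^{n\times m}$ $(n\le m)$ of real matrices or the space $\mathbb{S}^n$ of real symmetric matrices. Given a compact set $\Omega\subset\mathbb{X}$, a continuous function $f\!:\Omega\to\R$ and an integer $1\le r\le n$, we study the problem
\begin{equation}\label{prob}
 \min_{X\in\Omega}\big\{f(X)\ \ {\rm s.t.}\ \rank(X)\le r\big\},
\end{equation}
whose feasible set $\Gamma_{\!r}$ is assumed to be nonempty, and its difference-of-convex (DC) penalty
\begin{equation}\label{pen}
 \min_{X\in\Omega}\big\{f(X)+\rho\,\theta_r(X)\big\}
 \quad{\rm with}\quad
 \theta_r(X):=\|X\|_*-\|X\|_{(r)}={\textstyle\sum_{i>r}}\sigma_i(X).
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_{(r)}$ is the Ky Fan $r$-norm. The penalty is called \emph{exact for $f$} if the two problems have the same global minimizers for all large $\rho$.

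Gao and Sun \cite{GS10} introduced \eqref{pen} for calibrating low-rank correlation matrices, and it has since been applied to other problems such as quadratic assignment \cite{JZD21}. Bi and Pan \cite{BP16} proved its exactness under the calmness at $0$ of the mapping
\[
 \mathcal{S}_r(\tau):=\{X\in\Omega\,|\,\theta_r(X)=\tau\},
\]
and verified this calmness for three sets $\Omega$. Liu et al.\ \cite{LLCD20} treated the semidefinite box. Qian, Pan and Liu \cite{QPL21} gave two normal cone criteria for calmness, checked them for a collection of common sets, and derived exact penalties and equivalent DC surrogates. A constraint qualification is also assumed for the recent smooth penalty in \cite{ESP26}.

Since $\Omega$ is compact, calmness at all points of $\Gamma_{\!r}$ amounts to the error bound
\begin{equation}\label{calm}
 \dist(X,\Gamma_{\!r})\le\kappa\,\theta_r(X)\quad{\rm for\ all}\ X\in\Omega.
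\end{equation}
If $f$ is only known to be Lipschitz, this bound cannot be weakened, as $f=-\dist(\cdot,\Gamma_{\!r})$ shows. The aim stated in \cite{QPL21} is to relate the global and local solutions of \eqref{pen} to those of \eqref{prob}, and calmness leaves two parts of that aim open. First, \eqref{calm} can fail with a single linear constraint besides the trace, while the objectives met in practice are smooth. Which condition governs exactness for such objectives? Second, the results on local solutions in \cite[Theorem 3.1(b)]{BP16} and \cite[Remark 4.1(b)]{QPL21} concern points already known to be feasible. Must a local minimizer of \eqref{pen} satisfy the rank constraint?

Our first contribution answers the first question for every compact $\Omega$. By Theorem \ref{th-char}, the penalty is exact for all smooth minus convex objectives if and only if every $X\in\Omega$ admits a random $Y\in\Gamma_{\!r}$ with
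\begin{equation}\label{intro-mean}
 \|\E Y-X\|+\E\|Y-X\|^2\le\kappa\,\theta_r(X).
\end{equation}
Thus $Y$ may lie at a distance of order $\sqrt{\theta_r(X)}$ from $X$, provided that the displacements nearly cancel on average.

The second and main contribution is to prove \eqref{intro-mean} where \eqref{calm} fails. Theorem \ref{th-few} concerns sets described by the trace and $q$ arbitrary linear measurements. Beyond an explicit threshold that does not involve these measurements, every local minimizer of \eqref{pen} has rank at most $r+\lfloor(q-1)/r\rfloor$. Hence the penalty is always exact when $q\le r$, and we show that this fails for $q=r+1$. Theorem \ref{th-group} allows any number of constraints, provided that they come from a self-adjoint algebraic group. This covers the correlation matrices, the partial trace constraint of \cite[Example 3.5]{QPL21}, and the set obtained by prescribing both partial traces to be the identity. If such a set contains a positive definite matrix, calmness at one point of rank $r$ implies \eqref{intro-mean} on all of $\Omega$, including the singular points where calmness fails.

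The third contribution concerns the second question for these groups. Theorem \ref{th-local} shows that $\theta_r$ has no spurious local minimizer on $\Omega$. For nondegenerate constraints it also shows that \eqref{prob} and \eqref{pen} have exactly the same local minimizers for large $\rho$. To our knowledge, this is new even for correlation matrices.

Several ideas are borrowed. Exact penalization without an error bound is familiar for complementarity constraints \cite{RW04}. The left side of \eqref{intro-mean} is related to Zolotarev's metric of order two \cite{Z84}. The dimension count in Theorem \ref{th-few} is modelled on the rank bounds of Barvinok \cite{B95} and Pataki \cite{P98} for linear objectives. For groups we use the theory of minimal vectors \cite{KN79,RS90}, Luna's slices \cite{L73}, and the quadratic local model of Arms, Marsden and Moncrief \cite{AMM81}. The absence of spurious minimizers of $\theta_r$ is in the spirit of the convexity theorems for moment maps \cite{K84,OS00}, although we prove it directly.

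\section{Notation and preliminaries}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For matrices these are the trace inner product and the Frobenius norm. The closed ball with center $x$ and radius $\delta$ is $\mathbb{B}(x,\delta)$, the orthogonal projection onto a subspace $\mathcal{L}$ is $\Pi_{\mathcal L}$, and $e_i$ is the $i$th coordinate vector. Random vectors take finitely many values, and $\E$ denotes expectation. Recall that $\theta_r(X)$ is the nuclear norm distance from $X$ to the matrices of rank at most $r$.

\subsection{Mean distance}\label{sec2.1}

Let $\mathscr{F}(M,L)$ be the set of continuous functions $f\!:\Omega\to\R$ such that for each $X\in\Omega$ there is $G_X\in\mathbb{X}$ with $\|G_X\|\le M$ and
\begin{equation}\label{upper}
 f(Y)\le f(X)+\langle G_X,Y-X\rangle+\tfrac{L}{2}\|Y-X\|^2\quad{\rm for\ all}\ Y\in\Omega.
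\end{equation}
Let $\mathscr{F}$ be the union of these sets over $M,L\ge0$. It contains the restriction to $\Omega$ of $f_1-f_2$ whenever $f_1\!:\mathbb{X}\to\R$ has a locally Lipschitz gradient and $f_2\!:\mathbb{X}\to\R$ is convex.

\begin{definition}
The mean distance from a point $x$ to a nonempty closed set $C$ is
\[
 \md(x,C):=\inf\big\{\|\E Y-x\|+\E\|Y-x\|^2\ \big|\ Y\ \text{is a random vector in}\ C\big\}.
\]
The mapping $\mathcal{S}_r$ is calm in mean at $\overline{X}\in\Gamma_{\!r}$ if there is $\kappa$ such that $\md(X,\Gamma_{\!r})\le\kappa\theta_r(X)$ for all $X\in\Omega$ near $\overline{X}$. It is calm at $\overline{X}$ if the same holds with $\dist$ in place of $\md$.
\end{definition}

Clearly $\dist^2\le\md\le\dist+\dist^2$, so calmness implies calmness in mean.

\begin{lemma}\label{lem-md}
Let $C$ be a nonempty closed set.
\begin{itemize}
\item[(a)] If $\|x-x'\|\le1$, then $\md(x',C)\le2\md(x,C)+3\|x-x'\|$.
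\item[(b)] If $\md(x,C)<\delta^2/2$, then $\md(x,C\cap\mathbb{B}(x,\delta))\le2(1+1/\delta)\md(x,C)$.
\item[(c)] Let $\Psi$ be a $C^2$ mapping near $\overline{x}\in C$ which sends the points of $C$ near $\overline{x}$ into a closed set $C'$. Then there is $c$ such that $\md(\Psi(x),C')\le c\md(x,C)$ for all $x$ near $\overline{x}$.
\item[(d)] If $C\subseteq\Omega$, $X\in\Omega$ and $f\in\mathscr{F}(M,L)$, then $\min_Cf\le f(X)+\max\{M,L/2\}\md(X,C)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the triangle inequality, and part (d) by taking expectations in \eqref{upper}. For (b), take a random $Y\in C$ with $\E\|Y-x\|^2<\delta^2/2$. The event $\|Y-x\|\le\delta$ has probability at least $1/2$. Conditioning on it gives a random vector $Y'$ with
\[
 \|\E Y'-x\|\le2\|\E Y-x\|+\tfrac{2}{\delta}\E\|Y-x\|^2,\qquad
 \E\|Y'-x\|^2\le2\E\|Y-x\|^2.
\]
For (c), part (b) allows us to use only vectors $Y$ in a small fixed ball around $\overline{x}$. There Taylor's formula gives $\|\E\Psi(Y)-\Psi(x)\|\le c_1\|\E Y-x\|+c_2\E\|Y-x\|^2$ and $\E\|\Psi(Y)-\Psi(x)\|^2\le c_1^2\E\|Y-x\|^2$.
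\end{proof}

\subsection{Minimal vectors and slices}\label{sec2.2}

A \emph{self-adjoint group} is a subgroup $\G\subseteq{\rm GL}_n(\R)$ that is defined by polynomial equations and closed under transposition. Its Lie algebra splits as $\fg=\fk\oplus\fp$ into skew-symmetric and symmetric matrices. A \emph{pair} $(\G,\V)$ consists of such a group and a subspace $\V\subseteq\R^{n\times k}$ invariant under left multiplication by $\G$. Its moment map and its set of minimal vectors are
\[
 \mu(v):=\Pi_{\fp}(vv^{\top}),\qquad
 \M:=\mu^{-1}(0)=\{v\in\V\,|\,\langle v,Sv\rangle=0\ \ \forall S\in\fp\}.
\]
The set $\M$ is a closed cone with $\M=-\M$. Both $\M$ and $\|\mu(\cdot)\|$ are invariant under the group $K$ of orthogonal matrices in $\G$. Let $\G_{\mathbb C}$ be the Zariski closure of $\G$ in ${\rm GL}_n(\mathbb C)$. It is a reductive group with Lie algebra $\fg+i\fg$, and it acts on $\V_{\mathbb C}=\V+i\V$. We use the following classical facts.
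\begin{itemize}
\item[(F1)] $\G=\exp(\fp)K$. A vector lies in $\M$ if and only if it has the least norm in its orbit. An orbit $\G v$ is closed if and only if it meets $\M$. The stabilizer of a vector in $\M$ is a self-adjoint group. See \cite{RS90}.
\item[(F2)] For $v\in\V$, the orbit $\G v$ is closed if and only if $\G_{\mathbb C}v$ is Zariski closed \cite{Bi71,BH62}.
\item[(F3)] For two disjoint Zariski closed $\G_{\mathbb C}$-invariant subsets of $\V_{\mathbb C}$, some invariant polynomial equals $0$ on the first and $1$ on the second. The Zariski closure of a $\G_{\mathbb C}$-orbit consists of that orbit and orbits of smaller dimension. See \cite{PV94}.
\end{itemize}
The pair is called \emph{stable} if some orbit of maximal dimension is closed. The next two lemmas are real versions of known facts \cite{AMM81,L73,PV94}. We prove them in the form needed later.

\begin{lemma}\label{lem-stable}
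A pair is stable if and only if $\G\M$ has an interior point. In that case, the vectors whose orbits are closed and of maximal dimension are dense in $\V$.
\end{lemma}
\begin{proof}
The dimension of $\G v$ is $\dim\fg v$, which takes its maximum $d$ on a dense open set. By (F1), the pair is therefore stable if $\G\M$ has an interior point. Conversely, let $\G v_0$ be closed and of dimension $d$. By (F2) and (F3), there is an invariant polynomial $h$ with $h(v_0)=1$ which vanishes on all complex orbits of dimension less than $d$. If $v\in\V$ and $h(v)\ne0$, the closure of $\G_{\mathbb C}v$ contains no such orbit, so $\G v$ is closed and of dimension $d$. These vectors $v$ form a dense open subset of $\V$ contained in $\G\M$.
\end{proof}

Fix $0\ne w\in\M$. For $A\in\fk$ and $S\in\fp$ we have $[A,S]\in\fp$, and hence $2\langle Aw,Sw\rangle=-\langle w,[A,S]w\rangle=0$. So there is an orthogonal decomposition
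\begin{equation}\label{decomp}
 \V=\R w\oplus\fk w\oplus\fp w\oplus N,
\end{equation}
which defines $N$. The stabilizer $\G_w$ is self-adjoint and preserves $\R w$ and $\fg w$, so it preserves $N$. We call $(\G_w,N)$ the \emph{slice} at $w$. Its Lie algebra, moment map and minimal vectors are denoted by $\fg_0=\fk_0\oplus\fp_0$, $\mu_0$ and $\M_0$. Let $\fk_1$ and $\fp_1$ be the orthogonal complements of $\fk_0$ in $\fk$ and of $\fp_0$ in $\fp$, and put $\fg_1:=\fk_1\oplus\fp_1$.

\begin{lemma}\label{lem-slice}
Let $0\ne w\in\M$.
\begin{itemize}
\item[(a)] There is an analytic diffeomorphism $\Psi$ from a neighborhood of $0$ in $\R\times\fk_1\times\fp_1\times N$ onto a neighborhood of $w$ such that $\Psi(0,0,0,\xi)=w+\xi+O(\|\xi\|^2)$ and
\begin{equation}\label{normal}
 \|\mu(\Psi(a,A,y,\xi))\|^2=e^{4a}\big(\|y\|^2+\|\mu_0(\xi)\|^2\big).
\end{equation}
\item[(b)] For each neighborhood $\mathcal O$ of $0$ in $N$, the set $\{sg(w+\xi)\,|\,s>0,\,g\in\G,\,\xi\in\mathcal O\}$ is a neighborhood of $w$.
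\item[(c)] If $(\G,\V)$ is stable, then so is $(\G_w,N)$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(a)} By \eqref{decomp}, the mapping $(a,A,T,\xi)\mapsto e^ae^A(w+Tw+\xi)$ on $\R\times\fk_1\times\fp_1\times N$ is a local diffeomorphism at $0$. Put $v=w+Tw+\xi$. For $S\in\fp_0$ we have $Sw=0$ and $STw=[S,T]w\in\fk w$, so $\langle v,Sv\rangle=\langle\xi,S\xi\rangle$. Thus $\Pi_{\fp_0}\mu(v)=\mu_0(\xi)$. Now let $y:=\Pi_{\fp_1}\mu(v)$. At the origin its derivative in $\xi$ vanishes. Its derivative in $T$ is given by the form $2\langle Sw,Tw\rangle$, which is positive definite on $\fp_1$. We may therefore use $y$ as a coordinate in place of $T$, and this gives $\Psi$.

\noindent{\bf(b)} The mapping $(a,H,\xi)\mapsto e^ae^H(w+\xi)$ on $\R\times\fg\times N$ is a submersion at $0$.

\noindent{\bf(c)} Since $\fg(w+\xi)=\fg_1(w+\xi)+\fg_0\xi$, we have
\begin{equation}\label{dims}
 \dim\fg(w+\xi)\le\dim\fg_1+\dim\fg_0\xi\quad{\rm for\ all}\ \xi\in N,
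\end{equation}
and likewise over $\mathbb C$. Equality holds for small $\xi$, because then $H\mapsto H(w+\xi)$ is injective on $\fg_1$ modulo $N$. Let $d$ be the maximal orbit dimension in $\V$. By scaling $\xi$, we see that every orbit in $N$ has dimension at most $d-\dim\fg_1$. By (b) and Lemma \ref{lem-stable}, there is an arbitrarily small $\xi\in N$ such that $\G(w+\xi)$ is closed and of dimension $d$. Then $\G_w\xi$ has the maximal dimension $d-\dim\fg_1$. If it were not closed, the closure of its complex orbit would contain a point $\xi'$ with an orbit of smaller dimension. The point $w+\xi'$ would lie in the closed orbit $\G_{\mathbb C}(w+\xi)$ of dimension $d$, contradicting \eqref{dims}.
\end{proof}

\section{Calmness in mean of mapping $\mathcal{S}_r$ and examples}\label{sec3}

We first show that calmness in mean characterizes exactness. We then establish it for two classes of sets and give examples that are not calm.

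\subsection{Characterization of exactness}\label{sec3.1}

\begin{theorem}\label{th-char}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $\mathcal{S}_r$ is calm in mean at every point of $\Gamma_{\!r}$;
\item[(ii)] there is $\kappa$ such that $\md(X,\Gamma_{\!r})\le\kappa\theta_r(X)$ for all $X\in\Omega$;
\item[(iii)] the penalty is exact for every $f\in\mathscr{F}$;
\item[(iv)] the penalty is exact for $f=\|\cdot\|^2-f_2$ whenever $f_2\!:\mathbb{X}\to\R$ is convex;
\item[(v)] for each bounded set $\mathcal{B}\subset\mathbb{X}$, the penalty is exact for all $f=\|\cdot-\,G\|^2$ with $G\in\mathcal{B}$, with a common threshold.
\end{itemize}
Under (ii), problems \eqref{prob} and \eqref{pen} have the same global minimizers whenever $f\in\mathscr{F}(M,L)$ and $\rho>\kappa\max\{M,L/2\}$.
\end{theorem}
\begin{proof}
Assume (ii), and take $f$ and $\rho$ as in the last assertion. By Lemma \ref{lem-md}(d), $f(X)+\rho\theta_r(X)>\min_{\Gamma_{\!r}}f$ for all $X\in\Omega\setminus\Gamma_{\!r}$. This proves the last assertion and (iii)--(v). Statement (i) is immediate.

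Now assume that (ii) fails. Choose $X^k\in\Omega$ with $m_k:=\md(X^k,\Gamma_{\!r})>k\theta_r(X^k)$. The numbers $m_k$ are bounded, so $\theta_r(X^k)\to0$ and (i) fails at a cluster point of $\{X^k\}$. Apply the minimax theorem to the function $\langle U,Z\rangle+s$, where $\|U\|\le1$ and $(Z,s)$ ranges over the compact convex hull of $\{(Y-X^k,\|Y-X^k\|^2)\,|\,Y\in\Gamma_{\!r}\}$. The minimax value is $m_k$. Hence there is $U^k$ with $\|U^k\|\le1$ such that
\[
 f_k(Y):=\|Y-X^k\|^2+\langle U^k,Y-X^k\rangle-m_k\ge0\quad{\rm for\ all}\ Y\in\Gamma_{\!r}.
\]
On the other hand, $f_k(X^k)+\rho\theta_r(X^k)<0$ whenever $\rho\le k$. Up to a constant, $f_k$ equals $\|\cdot-\,G^k\|^2$ for the bounded sequence $G^k=X^k-U^k/2$, so (v) fails. Finally, let $f:=\inf_kf_k$. The function $\|\cdot\|^2-f$ is a supremum of affine functions with bounded coefficients, so it is finite and convex. We have $f\ge0$ on $\Gamma_{\!r}$, while the optimal value of \eqref{pen} is negative for every $\rho$. So (iii) and (iv) fail.
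\end{proof}

\subsection{Systems with few linear constraints}\label{sec3.2}

Let $\mathbb{D}$ be $\R^{n\times m}$ or $\mathbb{S}^n_+$, let $\mathcal{A}\!:\mathbb{X}\to\R^q$ be linear with $q\ge1$, and let $\mathcal{C}\subset\R^{1+q}$ be any compact set. Consider
\begin{equation}\label{few}
 \Omega=\big\{X\in\mathbb{D}\ |\ (\|X\|_*,\mathcal{A}X)\in\mathcal{C}\big\}.
\end{equation}
On $\mathbb{S}^n_+$ the nuclear norm is the trace, so a trace constraint is not counted in $q$.

\begin{theorem}\label{th-few}
Let $\Omega$ be given by \eqref{few}, let $f\in\mathscr{F}(M,L)$, and put $R:=\max_{X\in\Omega}\sigma_1(X)$. If $\rho>2\max\{M,LR\}$, then every local minimizer $X$ of \eqref{pen} satisfies
\[
 \rank(X)\le r+\Big\lfloor\frac{q-1}{r}\Big\rfloor.
\]
In particular, if $q\le r$, then every local minimizer of \eqref{pen} is a local minimizer of \eqref{prob}, the two problems have the same global minimizers, and $\mathcal{S}_r$ is calm in mean at every point of $\Gamma_{\!r}$.
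\end{theorem}
\begin{proof}
Suppose that $\rank(X)=r+k$ with $rk\ge q$. Take a compact SVD $X=U\Sigma V^{\top}$, with $U=V$ if $\mathbb{D}=\mathbb{S}^n_+$. Write $\Sigma=\Diag(\Sigma_1,\Sigma_2)\succ0$, where $\Sigma_1$ contains the $r$ largest singular values. For $(B,c)\in\R^{r\times k}\times\R$, let
\[
 \Delta:=\begin{pmatrix}-c\,e_1e_1^{\top}&B\\ B^{\top}&c\,e_1e_1^{\top}\end{pmatrix},
 \qquad D:=U\Delta V^{\top}.
\]
Then $\|D\|^2=2\|B\|^2+2c^2$. Since $rk+1>q$, we can choose $(B,c)\ne0$ with $\mathcal{A}D=0$. For small $|t|$, the matrix $\Sigma+t\Delta$ is positive definite and has the same trace as $\Sigma$. Hence $X+tD\in\Omega$.

Subtracting from the lower right block of $\Sigma+t\Delta$ the Schur complement of the leading block leaves a matrix of rank $r$. This Schur complement is positive definite, so
\[
 \theta_r(X+tD)\le\tr\big(\Sigma_2+tc\,e_1e_1^{\top}-t^2B^{\top}(\Sigma_1-tc\,e_1e_1^{\top})^{-1}B\big)
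 \le\theta_r(X)+tc-\frac{t^2\|B\|^2}{R+|tc|}.
\]
Together with \eqref{upper} and the local optimality of $X$, this gives
\[
 0\le t\big(\langle G_X,D\rangle+\rho c\big)+t^2\Big(\frac L2\|D\|^2-\frac{\rho\|B\|^2}{R+|tc|}\Big)
 \quad\text{for all small }|t|.
\]
The coefficient of $t$ must vanish, so $|c|\le M\|D\|/\rho\le\|D\|/2$. It follows that $c^2\le\|B\|^2$, whence $B\ne0$ and $\|D\|^2\le4\|B\|^2$. Dividing by $t^2$ and letting $t\to0$ now gives $\rho\le2LR$, a contradiction. This proves the rank bound.

If $q\le r$, all local minimizers of \eqref{pen}, including the global ones, lie in $\Gamma_{\!r}$, where the two objectives agree. This gives the claims about minimizers. The last claim follows from Theorem \ref{th-char}.
\end{proof}

\subsection{Systems defined by a group}\label{sec3.3}

To a self-adjoint group $\G$ we attach the spectrahedron
\begin{equation}\label{group}
 \Omega_{\G}:=\big\{X\in\mathbb{S}^n_+\ |\ \tr X=1,\ \langle S,X\rangle=0\ \ \forall S\in\fp\big\}.
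\end{equation}
Any other positive value of the trace is covered by scaling. A matrix $X\in\Omega_{\G}$ is called \emph{nondegenerate} if $SX\ne0$ for all $0\ne S\in\fp$. When $\rank(X)=r$, this is the criterion of \cite[Theorem 3.2]{QPL21}. For a nonzero matrix $v$ with $n$ rows, put
\[
 \pi(v):=vv^{\top}/\|v\|^2.
\]
For $\Omega=\Omega_{\G}$ and the pair $(\G,\R^{n\times r})$, we have $\Gamma_{\!r}=\pi(\M\setminus\{0\})$. So the task is to round a vector with a small moment to a random minimal vector. The next lemma will allow us to remove the bias.

\begin{lemma}\label{lem-span}
If $(\G,\V)$ is stable, then $\M$ spans $\V$.
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the span of $\M$. By (F1), each $v\in\G\M$ can be written as $e^Sz$ with $S\in\fp$ and $z\in\M$. Then
\[
 \langle Pv,z\rangle=\langle v,z\rangle=\|e^{S/2}z\|^2\ge\|z\|^2,
\]
so $\|z\|\le\|Pv\|$. A homogeneous invariant polynomial $h$ of degree $d$ therefore satisfies $|h(v)|=|h(z)|\le c_h\|Pv\|^d$. By Lemma \ref{lem-stable} and continuity, the bound $|h(v)|\le c_h\|Pv\|^d$ holds on all of $\V$. Thus $h$ is bounded, and hence constant, on each line parallel to $\ker P$.

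Let $F$ be the set of directions $u\in\V$ along which all invariant polynomials are constant. It is a $\G$-invariant subspace containing $\ker P$, and $F^{\perp}$ is invariant because $\G$ is self-adjoint. Suppose that some $v\notin F^{\perp}$ has a closed orbit. By (F2) and (F3), an invariant polynomial vanishes on $F^{\perp}$ and equals $1$ at $v$. This is impossible, since the polynomial is constant along $F$. So $F^{\perp}$ contains the dense set $\G\M$, and $\ker P\subseteq F=\{0\}$.
\end{proof}

\begin{proposition}\label{prop-round}
If $(\G,\V)$ is stable, there is $\kappa$ such that every $v\in\V$ admits a random $z\in\M$ with
\begin{equation}\label{round}
 \E z=v\quad{\rm and}\quad\E\|z-v\|^2\le\kappa\|\mu(v)\|.
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $\dim\V$, the case $\V=\{0\}$ being trivial. Since \eqref{round} is invariant under scaling, it is enough to consider unit vectors $v$.

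Let $w\in\M$ be a unit vector. Its slice has smaller dimension, and is stable by Lemma \ref{lem-slice}(c). The induction hypothesis gives a constant $\kappa_w$ for the slice. For the set $C:=\R\times\fk_1\times\{0\}\times\M_0$, it follows that
\[
 \md\big((a,A,y,\xi),C\big)\le\|y\|+\|y\|^2+\kappa_w\|\mu_0(\xi)\|.
\]
By \eqref{normal}, the mapping $\Psi$ sends the points of $C$ near $0$ into $\M$. Lemma \ref{lem-md}(c) and \eqref{normal} now give $\md(v,\M)=O(\|\mu(v)\|)$ on an open neighborhood of $w$. Finitely many such neighborhoods cover the unit vectors in $\M$. On the rest of the unit sphere, $\|\mu(v)\|$ is bounded away from zero, and $\md(v,\M)\le2$ because $0\in\M$. So there is $c>0$ with
\[
 \md(v,\M)\le c\|\mu(v)\|\quad{\rm whenever}\ \|v\|=1.
\]

Fix a unit vector $v\notin\M$ and put $\varepsilon:=2c\|\mu(v)\|$. Choose a random $z'\in\M$ with $\|\E z'-v\|+\E\|z'-v\|^2\le\varepsilon$. By Lemma \ref{lem-span}, $\M$ is a symmetric cone that spans $\V$. Hence there is $R$, independent of $v$, such that $\mathbb{B}(0,2)$ lies in the convex hull of $\M\cap\mathbb{B}(0,R)$. In particular, there is a random $z''\in\M\cap\mathbb{B}(0,R)$ with $\E z''=v-(\E z'-v)/\varepsilon$. Let $z$ be the mixture of $z'$ and $z''$ with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. Then $\E z=v$ and $\E\|z-v\|^2\le\varepsilon\,(1+(R+1)^2)$, which completes the induction.
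\end{proof}

\begin{theorem}\label{th-group}
Let $\Omega=\Omega_{\G}$. If the pair $(\G,\R^{n\times r})$ is stable, then $\mathcal{S}_r$ is calm in mean at every point of $\Gamma_{\!r}$, and the penalty is exact for every $f\in\mathscr{F}$. The pair is stable under either of the following conditions:
\begin{itemize}
\item[(i)] some point of $\Gamma_{\!r}$ is nondegenerate;
\item[(ii)] $\Omega$ contains a positive definite matrix, and $\mathcal{S}_r$ is calm, or only calm in mean, at some point of rank $r$.
\end{itemize}
Consequently, if $\Omega$ contains a positive definite matrix and a matrix of rank $r$, the penalty is exact for every $f\in\mathscr{F}$ if and only if $(\G,\R^{n\times r})$ is stable.
\end{theorem}
\begin{proof}
Let the pair be stable. Suppose that there are $X^k\in\Omega$ with $\md(X^k,\Gamma_{\!r})>k\tau_k$, where $\tau_k:=\theta_r(X^k)$. Then $\tau_k\to0$. Write $X^k=V_kV_k^{\top}+Z_k$ with $V_k\in\R^{n\times r}$, $Z_k\succeq0$ and $\tr Z_k=\tau_k$. We have
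\[
 \|\mu(V_k)\|=\|\Pi_{\fp}Z_k\|\le\tau_k\quad{\rm and}\quad\|\pi(V_k)-X^k\|\le2\tau_k.
\]
Along a subsequence, $V_k$ converges to a unit vector in $\M$. Proposition \ref{prop-round} and Lemma \ref{lem-md}(c) give $\md(\pi(V_k),\Gamma_{\!r})=O(\tau_k)$. By Lemma \ref{lem-md}(a), $\md(X^k,\Gamma_{\!r})=O(\tau_k)$, a contradiction. The first assertion now follows from Theorem \ref{th-char}.

To prove stability, it suffices to find $w\in\M$ near which $\M$ is a manifold whose tangent space contains $(\fp w)^{\perp}$. Indeed, the mapping $(S,z)\mapsto e^Sz$ on $\fp\times\M$ is then a submersion at $(0,w)$, and Lemma \ref{lem-stable} applies.

\noindent{\bf(i)} If $\pi(w)$ is nondegenerate, then $\mu$ is a submersion at $w$ and $\ker\mu'(w)=(\fp w)^{\perp}$.

\noindent{\bf(ii)} Calmness in mean and the property of having rank $r$ persist at nearby points of $\Gamma_{\!r}$. A semialgebraic set is a smooth manifold near each point of a dense subset. So we may assume that both properties hold at $\overline{X}=\pi(w)$ and that $\Gamma_{\!r}=\Phi^{-1}(0)$ near $\overline{X}$ for a smooth submersion $\Phi$. Lemma \ref{lem-md}(c) with $C'=\{0\}$ gives
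\begin{equation}\label{Phi}
 \|\Phi(X)\|=O(\theta_r(X))\quad{\rm for}\ X\in\Omega\ {\rm near}\ \overline{X}.
\end{equation}
Since $w$ has full column rank, $\pi$ is a submersion near $w$ into the manifold of positive semidefinite matrices of rank $r$ and trace one. Hence $\M=\pi^{-1}(\Gamma_{\!r})$ is a manifold near $w$, with tangent space $\ker(\Phi\circ\pi)'(w)$.

Let $\xi\perp\fp w$, so that $\Pi_{\fp}\pi(w+t\xi)=O(t^2)$, and let $X^0\in\Omega$ be positive definite. For a large constant $c$, the matrix $\pi(w+t\xi)-\Pi_{\fp}\pi(w+t\xi)+ct^2X^0$ is positive semidefinite and orthogonal to $\fp$. Dividing it by its trace, we obtain
\begin{equation}\label{curve}
 X_t\in\Omega\quad{\rm with}\quad X_t=\pi(w+t\xi)+O(t^2)\quad{\rm and}\quad\theta_r(X_t)=O(t^2).
\end{equation}
By \eqref{Phi}, $(\Phi\circ\pi)'(w)\xi=0$, as required. The final assertion follows from (ii) and Theorem \ref{th-char}.
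\end{proof}

\subsection{Some examples}\label{sec3.4}

The first example shows that Theorem \ref{th-few} goes beyond calmness, and that the condition $q\le r$ is sharp for every $r$.

\begin{example}\label{ex-few}
Let $n=r+2$ and $\overline{X}=\Diag(I_r,0,0)$. For $Y\in\mathbb{S}^n$, let $P$ be its leading $r\times r$ block, and let $a,b\in\R^r$ consist of the first $r$ entries of columns $n-1$ and $n$. Consider
\[
 \Omega=\{Y\in\mathbb{S}^n_+\,|\,\tr Y=r,\ Y_{n-1,n-1}=Y_{nn}\},
\]
which has the form \eqref{few} with $q=1$. If $Y\in\Gamma_{\!r}$ and $\|Y-\overline{X}\|<1$, then $P\succ0$ and its Schur complement vanishes, so $a^{\top}P^{-1}a=b^{\top}P^{-1}b$. The matrices
\[
 X_t:=\frac{r}{r+2t^2}\Big(\overline{X}+t(e_1e_n^{\top}+e_ne_1^{\top})+t^2(e_{n-1}e_{n-1}^{\top}+e_ne_n^{\top})\Big)
\]
lie in $\Omega$ and satisfy $\theta_r(X_t)\le t^2$. They have $a=0$ and $b=te_1+O(t^3)$, so their distance to $\Gamma_{\!r}$ is not $O(t^2)$. Thus $\mathcal{S}_r$ is not calm at $\overline{X}$, although Theorem \ref{th-few} applies.

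Now add the $r$ constraints $a=0$, so that $q=r+1$. Let $f(Y)=\|Y-\overline{X}\|^2-Y_{1n}$, which is a least squares objective up to a constant. For $Y\in\Gamma_{\!r}$ we have $b=0$ if $\|Y-\overline{X}\|<1$, and $Y_{1n}\le\|Y-\overline{X}\|^2$ otherwise. Hence $\min_{\Gamma_{\!r}}f=f(\overline{X})=0$. But $X_t$ still lies in $\Omega$, and $f(X_t)+\rho\theta_r(X_t)=-t+O(t^2)$ for each $\rho$. So the penalty is not exact.
\end{example}

\begin{example}\label{ex-corr}
If $\G$ consists of the diagonal matrices of determinant one, then $n\Omega_{\G}$ is the set of correlation matrices. If $n=kp$ and $\G=\{g\otimes I_p\,|\,\det g=1\}$, then $k\Omega_{\G}$ consists of the $X\succeq0$ whose $p\times p$ blocks satisfy $\tr X_{ij}=\delta_{ij}$. These are Examples 3.2 and 3.5 of \cite{QPL21}. In both cases every $X\in\Omega_{\G}$ is nondegenerate, as one sees by taking the diagonal, or the traces of the blocks, of $SX$.
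\end{example}

\begin{example}\label{ex-unital}
Let $n=k^2$ with $k\ge2$, partition $X$ into $k\times k$ blocks, and let
\[
 \Omega=\big\{X\in\mathbb{S}^n_+\ |\ \tr X_{ij}=\delta_{ij}\ \ \forall i,j,\ \ {\textstyle\sum_i}X_{ii}=I_k\big\}.
\]
This is the relaxation of the orthogonal group studied in \cite{AW00}. It is also the set of real Choi matrices of unital quantum channels, the noncommutative analogue of the doubly stochastic matrices. We have $\Omega=k\Omega_{\G}$, where $\G$ consists of the Kronecker products $g\otimes g'$ of determinant $\pm1$. Identify $v\in\R^{n\times r}$ with a tuple $(K_1,\ldots,K_r)$ of $k\times k$ matrices. Then $\G$ acts by left and right multiplication, $\fp$ acts by $K\mapsto AK+KB$ with $A,B$ symmetric and traceless, and $v\in\M$ means that $\sum_lK_lK_l^{\top}$ and $\sum_lK_l^{\top}K_l$ are multiples of $I$.

The pair $(\G,\R^{n\times r})$ is stable for every $r$. For $r=1$, every invertible $K_1$ lies in $\G\M$. For $r=2$, every tuple near $(I,\Diag(1,\ldots,k))$ can be made diagonal and then scaled to satisfy $K_1^2+K_2^2=I$, so it lies in $\G\M$. For $r\ge3$, take $w=(I,C,I-2e_1e_1^{\top},0,\ldots,0)\in\M$, where $C$ is the cyclic shift. If $AK_l+K_lB=0$ for all $l$, then $B=-A$ and $A$ commutes with $C$ and $e_1e_1^{\top}$. So $A$ is scalar and hence zero, and $\pi(w)$ is nondegenerate. By Theorem \ref{th-group}, the penalty is exact for all $r$ and all $f\in\mathscr{F}$.

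Nevertheless, calmness fails for $3\le r\le k$. Let $w$ consist of $r$ linearly independent diagonal matrices with $\sum_lK_l^2=I$. Choose $0\ne a\in\R^r$ orthogonal to $((K_l)_{11})_l$ and $((K_l)_{22})_l$, and put $\xi:=(a_le_1e_2^{\top})_l$. Then $\xi\perp\fp w$. The element $S\!:K\mapsto e_1e_1^{\top}K-Ke_1e_1^{\top}$ of $\fp$ satisfies $Sw=0$ and $S\xi=\xi$. Since $I/n\in\Omega_{\G}$, the construction \eqref{curve} applies. Calmness at $\pi(w)$ and the submersion property of $\pi$ would then give $z_t\in\M$ with $z_t=w+t\xi+O(t^2)$. This contradicts $0=\langle z_t,Sz_t\rangle=t^2\|\xi\|^2+O(t^3)$.
\end{example}

\section{Applications}\label{sec4}

We now study the local minimizers of \eqref{pen} on the sets $\Omega_{\G}$, and then extend the equivalent DC surrogates of \cite{QPL21} to systems that are calm in mean.

\subsection{Local minimizers of the penalized problem}\label{sec4.1}

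Let $\Omega=\Omega_{\G}$, and recall that $\Gamma_{\!r}\ne\emptyset$. In this part $\M$ refers to the pair $(\G,\V)$ with $\V=\R^{n\times(r+n)}$. Write $v=(V,W)$ with $V\in\R^{n\times r}$, and put
\[
 \eta(v):=\|W\|^2/\|v\|^2.
\]
For $0\ne v\in\M$ we have $\pi(v)\in\Omega$ and $\theta_r(\pi(v))\le\eta(v)$. By the eigenvalue decomposition, each $X\in\Omega$ has a \emph{lift}, that is, a unit vector $w\in\M$ with $\pi(w)=X$ and $\eta(w)=\theta_r(X)$.

\begin{lemma}\label{lem-escape}
Let $w\in\M$ be a unit vector with $\eta(w)>0$. Then there are $\gamma>0$ and an analytic curve $v(t)\in\M$ with $v(0)=w$ such that $\eta(v(t))\le\eta(w)-\gamma t^2$ for all small $t\ge0$.
\end{lemma}
\begin{proof}
Consider the slice at $w$. By Lemma \ref{lem-slice}(a), each $\xi\in\M_0$ gives a curve $v(t)=\Psi(0,0,0,t\xi)=w+t\xi+O(t^2)$ in $\M$. Let $c:=\eta(w)$ and $Q(V,W):=(0,W)$. The operator $Q$ commutes with $\G$, and $Qw\perp\fk w$. So \eqref{decomp} gives
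\[
 Qw=cw+Tw+\xi_0\quad{\rm with}\ T\in\fp\ {\rm and}\ \xi_0\in N.
\]
The group $\G_w$ fixes $Qw$, and therefore fixes its component $\xi_0$. Hence $-\xi_0\in\M_0$. If $\xi_0\ne0$, the choice $\xi=-\xi_0$ gives $\eta(v(t))=c-2t\|\xi_0\|^2+O(t^2)$, and we are done.

Let $\xi_0=0$. The self-adjoint operator $\mathcal{H}v:=Qv-cv-Tv$ then satisfies $\mathcal{H}w=0$. Since $\langle v,Tv\rangle=0$ on $\M$, we have
\[
 \eta(v(t))-c=\frac{\langle v(t),\mathcal{H}v(t)\rangle}{\|v(t)\|^2}=t^2\langle\xi,\mathcal{H}\xi\rangle+O(t^3).
\]
It remains to find $\xi\in\M_0$ with $\langle\xi,\mathcal{H}\xi\rangle<0$. Note that $\mathcal{H}(Aw)=[A,T]w$ for $A\in\fg$. Thus $\mathcal{H}$ preserves $\R w\oplus\fg w$, and hence also $N$.

Since $\Gamma_{\!r}\ne\emptyset$, the space $\R^{n\times r}$ contains a nonzero closed orbit. Separate it from $0$ by (F2) and (F3), and take homogeneous components and real and imaginary parts. This gives a nonzero real $\G$-invariant polynomial $h(V)$, homogeneous of some degree $d\ge1$. Regard $h$ as a function on $\V$ that does not depend on $W$. Since $e^{t\mathcal{H}}(V,W)=e^{-ct}e^{-tT}(V,e^tW)$, we have $h(e^{t\mathcal{H}}v)=e^{-cdt}h(v)$.

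By Lemma \ref{lem-slice}(b), the polynomial $\xi\mapsto h(w+\xi)$ is not identically zero on $N$. Let $\varphi$ be a nonzero homogeneous component of it, of degree $j$. Both $\G_w$ and $e^{t\mathcal{H}}$ fix $w$ and preserve $N$, so
\begin{equation}\label{weights}
 \varphi(e^{tS}\xi)=\varphi(\xi)\ \ \forall S\in\fp_0,\qquad
 \varphi(e^{t\mathcal{H}}\xi)=e^{-cdt}\varphi(\xi).
\end{equation}
As $cd>0$, we have $j\ge1$. Let $\xi$ maximize $|\varphi|$ on the unit sphere of $N$. By Lagrange's rule and Euler's identity, $\nabla\varphi(\xi)=j\varphi(\xi)\xi$. Differentiating \eqref{weights} at $t=0$ now gives $\langle\xi,S\xi\rangle=0$ for all $S\in\fp_0$, and $\langle\xi,\mathcal{H}\xi\rangle=-cd/j<0$.
\end{proof}

\begin{theorem}\label{th-local}
Let $\Omega=\Omega_{\G}$, and fix $M,L\ge0$.
\begin{itemize}
\item[(a)] Every local minimizer of $\theta_r$ on $\Omega$ lies in $\Gamma_{\!r}$.
\item[(b)] Let $(\G,\R^{n\times r})$ be stable and let $\delta>0$. There is $\overline{\rho}$ such that, for all $\rho>\overline{\rho}$ and $f\in\mathscr{F}(M,L)$, every $X$ that minimizes $f+\rho\theta_r$ over $\Omega\cap\mathbb{B}(X,\delta)$ lies in $\Gamma_{\!r}$.
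\item[(c)] Let every point of $\Omega$ be nondegenerate, as in Example \ref{ex-corr}. There is $\overline{\rho}$ such that, for all $\rho>\overline{\rho}$ and $f\in\mathscr{F}(M,L)$, problems \eqref{prob} and \eqref{pen} have the same local minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf(a)} If $\theta_r(X)>0$, apply Lemma \ref{lem-escape} to a lift of $X$. Then $\theta_r(\pi(v(t)))<\theta_r(X)$ for small $t>0$.

\noindent{\bf(b)} Otherwise there are $\rho_k\to\infty$, $f_k\in\mathscr{F}(M,L)$ and corresponding minimizers $X^k\notin\Gamma_{\!r}$ converging to some $\overline{X}$. For $Y\in\Omega$ with $\|Y-\overline{X}\|<\delta$ and large $k$, \eqref{upper} gives $\rho_k(\theta_r(X^k)-\theta_r(Y))\le M\delta+L\delta^2/2$. So $\overline{X}$ is a local minimizer of $\theta_r$, and $\overline{X}\in\Gamma_{\!r}$ by (a). By Theorem \ref{th-group} and Lemma \ref{lem-md}(b) and (d),
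\[
 \rho_k\theta_r(X^k)\le\min_{\Gamma_{\!r}\cap\mathbb{B}(X^k,\delta)}f_k-f_k(X^k)\le c\,\theta_r(X^k)
\]
for a constant $c$ and all large $k$. This contradicts $\rho_k\to\infty$.

\noindent{\bf(c)} Suppose that $X^k$ is a local minimizer of $f_k+\rho_k\theta_r$ on $\Omega$, where $f_k\in\mathscr{F}(M,L)$, $\rho_k\to\infty$ and $\tau_k:=\theta_r(X^k)>0$. We may assume that the lifts $w^k=(V_k,W_k)$ converge to some $w$. By nondegeneracy, the unit vectors in $\M$ form a smooth manifold. By \eqref{upper}, $w^k$ is a local minimizer on this manifold of
\[
 \phi_k(v):=\eta(v)+\rho_k^{-1}\Big(\langle G_{X^k},\pi(v)-X^k\rangle+\tfrac L2\|\pi(v)-X^k\|^2\Big).
\]
In a chart around $w$, the functions $\phi_k$ converge to $\eta$ together with their first two derivatives. Hence $\eta$ has zero gradient and a positive semidefinite Hessian at $w$. If $\eta(w)>0$, the normalized curve $v(t)/\|v(t)\|$ from Lemma \ref{lem-escape} contradicts this. So $w=(\overline{V},0)$ and $\tau_k\to0$.

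The moment map on $\R^{n\times r}$ is a submersion at $\overline{V}$. Also $\mu(V_k)+\mu(W_k)=0$ and $\|\mu(W_k)\|\le\tau_k$. For large $k$ and $t\in[0,1]$, we can therefore find $V_k(t)=V_k+O(t\tau_k)$ with $\mu(V_k(t))=\mu(V_k)+t\mu(W_k)$, where the implied constant is independent of $k$ and $t$. The vector $v=(V_k(t),\sqrt{1-t}\,W_k)$ lies in $\M$, and for large $k$ it satisfies
\[
 \|\pi(v)-X^k\|\le ct\tau_k,\qquad
 \theta_r(\pi(v))\le\eta(v)=\frac{(1-t)\tau_k}{1+O(t\tau_k)}\le\Big(1-\frac t2\Big)\tau_k.
\]
Using \eqref{upper} and the local optimality of $X^k$, and letting $t\downarrow0$, we get $\rho_k\le2cM$, a contradiction. So for large $\rho$ every local minimizer of \eqref{pen} is feasible, and hence is a local minimizer of \eqref{prob}.

The converse is the standard argument. Nondegeneracy gives \eqref{calm} by \cite[Theorems 3.2 and 3.3]{QPL21}. Let $X^*$ be a local minimizer of \eqref{prob}, let $X\in\Omega$ be close to $X^*$, and let $Y$ be a nearest point to $X$ in $\Gamma_{\!r}$. Then $f(X^*)\le f(Y)\le f(X)+(M+L/2)\kappa\theta_r(X)$.
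\end{proof}

\begin{remark}
Local optimality cannot be replaced by first-order stationarity in (c). Take the correlation matrices with $n\ge3$, $r=1$ and $f=0$, and let $X=\Diag(J,1)$, where $J$ is the all-ones matrix of order $n-1$. The largest eigenvalue is differentiable at $X$ with gradient $\Diag(J,0)/(n-1)$, and $X$ maximizes the corresponding linear function over the correlation matrices. So this matrix of rank two is stationary for every $\rho$.
\end{remark}

\subsection{Equivalent DC surrogates}\label{sec4.2}

Let $h\!:[0,\infty)\to\R$ satisfy $h(0)=0$ and $\min\{1,ct\}\le h(t)\le1$ for some $c>0$. After normalization, the capped-$\ell_1$, SCAD and MCP functions have this form. The next theorem parallels the result of \cite[Section 4.2]{QPL21}, with calmness weakened to calmness in mean. It applies, for instance, to Example \ref{ex-unital}.

\begin{theorem}
Suppose that, for each $j\in\{1,\ldots,n\}$, the mapping $\mathcal{S}_j$ is calm in mean at every point of $\Gamma_{\!j}$, which may be empty. Let $f\in\mathscr{F}$ and $\nu>0$. Then for all large $\rho$ the problems
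\[
 \min_{X\in\Omega}\big\{f(X)+\nu\rank(X)\big\}\quad{\rm and}\quad
 \min_{X\in\Omega}\big\{f(X)+\nu{\textstyle\sum_{i=1}^n}h(\rho\sigma_i(X))\big\}
\]
have the same global minimizers.
\end{theorem}
\begin{proof}
Let $\omega$ be the optimal value of the first problem. For large $\rho$ and every $j\in\{0,\ldots,n\}$, we have
\begin{equation}\label{sur}
 f(X)+\nu j+\nu c\rho\,\theta_j(X)>\omega\quad{\rm for\ all}\ X\in\Omega\setminus\Gamma_{\!j}.
\end{equation}
If $\Gamma_{\!j}\ne\emptyset$, this follows from Theorem \ref{th-char}; for $j=0$ the bound \eqref{calm} is trivial. If $\Gamma_{\!j}=\emptyset$, it holds because $\theta_j$ has a positive minimum on $\Omega$. Given $X\in\Omega$, let $j$ be the number of indices $i$ with $c\rho\sigma_i(X)\ge1$. If $X\in\Gamma_{\!j}$, the two objectives agree at $X$. Otherwise the second is at least the left side of \eqref{sur}, and so exceeds $\omega$. Since the second objective is nowhere larger than the first, the minimizers coincide.
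\end{proof}

\section{Conclusions}\label{sec5}

Calmness is the right condition for penalizing a rank constraint when the objective is merely Lipschitz. For smooth minus convex objectives, the right condition is calmness in mean. It holds automatically with at most $r$ linear constraints besides the trace, and for the spectrahedra of self-adjoint groups it can be certified at a single point. In the first case, and in the nondegenerate part of the second, a finite penalty parameter also makes every local minimizer feasible. Three questions remain open here: the size of the constant in Proposition \ref{prop-round}, which we obtained by compactness; the extension of Theorem \ref{th-group} to arbitrary right-hand sides in \eqref{group}; and for which degenerate systems the fixed radius in Theorem \ref{th-local}(b) can be dropped.

\end{document}
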